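# Universal Consistency of Maximum Entropy Density Estimation from Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many sample moments the maximum entropy principle can use. Given $M$ observations on a bounded interval, consider the density of largest entropy that matches their first $N$ moments. We prove that it converges almost surely in $L^1$ to every true density if and only if $N\to\infty$ and $N/M\to0$. No smoothness, positivity, finite entropy, parameter bound or regularization is required. The classical guarantee needs a smooth log-density and $N^3/M\to0$. We also give a generalization bound in Hellinger distance for all $N<M$. Kullback–Leibler consistency ends much earlier, at $N\asymp\sqrt{M\log M}$ in one direction and at $N\asymp M^{3/4}$ in the other.

**Keywords:** maximum entropy principle; density estimation; universal consistency; generalization bound; moment problem

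## 1. Introduction

The maximum entropy (ME) principle of Jaynes [1] selects the distribution of largest entropy among those that reproduce a given list of averages. Its classical application is the recovery of a density on an interval from power moments [2]. When the moments come from a sample, each additional one reduces the bias but forces the estimate to reproduce more noise. How many can be used, and which densities are then recovered?

Wang, Greiner and Wang [3] proved a form of universal consistency for ME. Their features are fixed, their main bounds assume bounded parameters, and the limit is the information projection of the truth. They left open the trade-off between approximation and estimation error. For a growing number of moments, the basic result is that of Barron and Sheu [4]. They obtained the Kullback–Leibler rate $N^{-2r}+N/M$ when the log-density has $r\ge2$ square integrable derivatives and $N^3/M\to0$. Wu [5] and Toda [6] treated several variables, again for positive, regular densities, and Dudík *et al.* [7] studied relaxed constraints. Even for exact moments, the $L^1$ convergence theorem of Borwein and Lewis [8] assumes finite entropy.

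Much more is known about histograms and kernel estimates. They are $L^1$ consistent for all densities under simple necessary and sufficient conditions [9]. Hellinger bounds without assumptions on the truth are also available for $\rho$-estimators [10], which replace the likelihood by a bounded criterion. To our knowledge, no result of either kind was available for the ME moment estimate itself.

In this paper, we show that ME with $N$ moments is universally consistent under exactly the same condition as a histogram with $N$ bins. This cannot be proved through convergence of the entropy or of the likelihood. As we also show, both diverge when $N\gg M^{3/4}$, even for uniform data, because the estimate grows exponentially tall spikes at the extreme observations. Our main tool is a clipping lemma, which removes the spikes of a polynomial *without raising its degree*, at a cost governed by their mass and independent of their height. Its starting point is an interpolation theorem of Kislyakov and Zlotnikov [11,12].

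## 2. Maximum Entropy Density Estimation: Power Moments

Let $x_1,\dots,x_M$ be drawn independently from a distribution $P_0$ with density $p_0$ on $[0,1]$, and let $\tilde P$ be their empirical distribution. Unmarked integrals are with respect to Lebesgue measure $\mu$ on $[0,1]$, and $Ph=\int h\,dP$. For a probability measure $P$, the ME problem with features $x,\dots,x^N$ is

$$\max_p\Big[-\int p\log p\Big]\qquad\text{s.t.}\quad\int x^ip(x)\,dx=\int x^i\,dP(x),\quad i=0,\dots,N.\tag{1}$$

Let $\Pi_N$ be the real polynomials of degree at most $N$, and let $\mathcal E_N$ be the densities of the form $e^g$ with $g\in\Pi_N$. If $P$ has more than $N$ support points, its moment vector is interior to the moment space. Then (1) has a unique solution [13], namely the member $e^g$ of $\mathcal E_N$ with

$$\int he^g=Ph\qquad\text{for all }h\in\Pi_N.\tag{2}$$

We write $\hat p_N$ for the solution with $P=P_0$ and $p_N^*$ for the solution with $P=\tilde P$. We always take $1\le N<M$, so that $p^*_N$ exists almost surely. It is the maximum likelihood estimate in $\mathcal E_N$. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance.

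Let $\mathcal A_N$ be the class of unions of at most $N$ intervals. It contains the sets $\{h>t\}$ and $\{h<t\}$ for $h\in\Pi_N$, and its VC dimension is $2N$. The relative deviation inequalities of Vapnik and Chervonenkis (Theorem 5.1 in [14]) give, with probability at least $1-\eta$,

$$\sup_{A\in\mathcal A_N}\Big|\sqrt{\tilde P(A)}-\sqrt{P_0(A)}\Big|\le\epsilon_0,\qquad\epsilon_0^2=\frac{8N\log(eM/N)+4\log(8/\eta)}{M}.\tag{3}$$

### 2.1. Universal Consistency

The following is our main result. All proofs are in the Appendix.

**Theorem 1.** *Let $N=N_M\to\infty$ as $M\to\infty$. The following are equivalent:*

*(a) $N/M\to0$;*

*(b) for every density $p_0$, $\|p_N^*-p_0\|_1\to0$ almost surely;*

*(c) for at least one density $p_0$, $\|p_N^*-p_0\|_1\to0$ in probability.*

*Moreover, for every $p_0$ there are $c>0$ and $N_0$ such that*

$$\mathbb E\|p_N^*-p_0\|_1\ge c\sqrt{N/M}\qquad\text{whenever }N_0\le N<M.\tag{4}$$

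The condition $N\to\infty$ is also necessary for (b). If $N$ is constant along a subsequence, take a nonuniform $p_0$ with the same first $N$ moments as the uniform density. Along that subsequence, $p_N^*$ converges to the uniform density.

Sufficiency follows from a deterministic statement.

**Theorem 2.** *Let $p_0$ be any density, let $N_n\to\infty$, and let $P_n$ be probability measures on $[0,1]$ with more than $N_n$ support points. Suppose that*

$$\Delta_n=\sup_{A\in\mathcal A_{N_n}}|P_n(A)-P_0(A)|\to0.$$

*Then the ME density matching the first $N_n$ moments of $P_n$ converges to $p_0$ in $L^1$.*

Taking $P_n=P_0$ removes the finite entropy assumption of [8] for power moments.

**Corollary 1.** *For every density $p_0$, $\|\hat p_N-p_0\|_1\to0$ as $N\to\infty$.*

Theorem 2 also shows that (b) holds for any data-dependent choice of $N$ between deterministic bounds $a_M\to\infty$ and $b_M=o(M)$. It continues to hold if an adversary replaces $o(M)$ of the observations.

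### 2.2. Clipping the Log-Density

The constraints (2) can be applied only to polynomials of degree at most $N$. We would like to apply them to $\min(g,L)$, so we need a substitute for this function in $\Pi_N$. The first lemma supplies one step of the construction.

**Lemma 1.** *There is an absolute constant $K\ge2$ with the following property. For every $T\in\Pi_N$ that is positive on $[0,1]$, there is $u\in\Pi_N$ with*

$$0\le u\le KT\ \text{ on }[0,1],\qquad\int_{\{T\ge1\}}\Big|\frac{1-u}{T}\Big|^4\le K\int_{\{T<1\}}T^{-2}.\tag{5}$$

Lemma 1 rests on a weighted case of the $K$-closedness of coinvariant subspaces of the shift [11,12]. We prove the case we need by the method of those papers, which goes back to Bourgain [15] and Kislyakov and Xu [16].

For $L\in\mathbb R$, $p\ge0$ and $s\le L$, define

$$\varphi_L(p)=\sup_{t\le L}\,(tp-e^t),\qquad B_L(p,s)=\varphi_L(p)-sp+e^s\ge0.\tag{6}$$

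Thus $\varphi_L(p)=p\log p-p$ for $p\le e^L$, and $\varphi_L(p)=Lp-e^L$ otherwise. The gap $B_L(p,s)$ vanishes exactly when $s=\min(\log p,L)$.

**Lemma 2.** (Clipping) *There is an absolute constant $C_0$ with the following property. For all $N$, $g\in\Pi_N$ and $L\in\mathbb R$, there is $q\in\Pi_N$ with $q\le L$ on $[0,1]$ and*

$$\int B_L(e^g,q)\le C_0\int e^g\min\{1,e^{(g-L)/2}\}.\tag{7}$$

### 2.3. Generalization Bound

The same lemma gives a finite-sample trade-off between approximation and estimation error.

**Theorem 3.** *There is an absolute constant $C$ such that, for every density $p_0$, all $1\le N<M$ and all $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$H^2(p_0,p_N^*)\le C\inf_{p\in\mathcal E_N}\Big[H^2(p_0,p)+\frac{N\log(eM/N)+\log(1/\eta)}M\Big]\Big[\log\frac{eM}N+\|\log p\|_\infty\Big].\tag{8}$$

Suppose that $\log p_0$ is Hölder smooth of order $s$, and take $N\asymp M^{1/(2s+1)}$. Jackson's theorem and (8) give $H^2(p_0,p_N^*)=O_P(M^{-2s/(2s+1)}\log^2M)$. Unregularized ME therefore attains the minimax rate, up to logarithms, for every $s>0$.

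## 3. Maximum Entropy Density Estimation: Kullback–Leibler Loss

The estimate is assessed in [3] by its Kullback–Leibler divergence from the truth and by its empirical likelihood. We now locate the thresholds for these two criteria. In this section, $p_0$ is positive and Hölder continuous on $[0,1]$, and constants may depend on $p_0$. "With high probability" means with probability tending to one as $M\to\infty$.

**Theorem 4.** *Let $N=N_M\to\infty$.*

*(a) $D(p_N^*\|p_0)\to0$ in probability if and only if $N=o(M^{3/4})$. The same condition is necessary and sufficient for $\tilde P\log p_N^*\to\int p_0\log p_0$ in probability. If $N/M^{3/4}\to\infty$, both quantities tend to infinity in probability.*

*(b) There are $c,c_1,c_2>0$ with the following properties. If $N\le c_1\sqrt{M\log M}$, then $D(p_0\|p_N^*)\to0$ in probability. If $N\ge c_2\sqrt{M\log M}$, then $D(p_0\|p_N^*)\ge e^{cN^2/M}$ with high probability.*

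Put $k=N^2/M$. The negative statements come from spikes near an endpoint.

**Lemma 3.** *There are $c,C_1>0$ such that, if $k\ge C_1\log M$, then with high probability some set $S$ satisfies $\mu(S)\le e^{-ck}$ and $\int_Sp_N^*\ge ck/M$.*

The positive statements use a bound for polynomials that are bounded on the sample.

**Lemma 4.** *Let $k\to\infty$ and $N/M\to0$. There is a nonrandom $M$-Lipschitz function $U:\mathbb C\to[0,\infty)$, with $U\le Ck$ on $[0,1]$ and $\int U\le Ck^2/M$, such that with high probability*

$$|h(z)|\le k^Ce^{U(z)}\max_j|h(x_j)|\qquad\text{for all }h\in\Pi_N,\ z\in\mathbb C.$$

For equally spaced points, the growth $e^{\Theta(k)}$ is due to Coppersmith and Rivlin [17], and its confinement to the ends of the interval is due to Rakhmanov [18]. Xu and Zhang [19] proved exponential lower bounds on this growth for random points.

## 4. Conclusions

Matching $N$ sample moments by maximum entropy recovers every density on an interval precisely when $N\to\infty$ and $N/M\to0$. For positive Hölder densities, the divergence $D(p_0\|p_N^*)$ breaks down at order $\sqrt{M\log M}$, and the empirical likelihood at order $M^{3/4}$. Beyond these points the estimate remains accurate in total variation, although both criteria diverge.

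Our results concern complete data in one dimension. The proof of Lemma 1 uses one complex variable, and related interpolation problems in several variables are difficult [12]. We have not determined the sharp constant in Theorem 4(b), or whether the logarithms in (8) can be removed.

## Appendix

The constants $c,C>0$ may change from line to line. They are absolute in the proofs of Lemmas 1 and 2 and Theorems 2 and 3.

**Proof of Theorem 1.**

Assume (a). Equation (3) with $\eta=M^{-2}$ and the Borel–Cantelli lemma give $\sup_{A\in\mathcal A_N}|\tilde P(A)-P_0(A)|\to0$ almost surely. Theorem 2 then gives (b). Clearly (b) implies (c). Since the $L^1$ error is at most 2, (c) and (4) imply (a).

To prove (4), put $n=N+1$, $\theta_j=2\pi j/n$ for $0\le j<n$, and $x=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$. Define

$$F(\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^2,\qquad\psi_j(x)=\tfrac12\big[F(\theta-\theta_j)+F(\theta+\theta_j)\big].$$

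The $\psi_j$ belong to $\Pi_N$, are nonnegative on $[0,1]$ and sum to one. By (2),

$$\|p_N^*-p_0\|_1\ge\frac1M\sum_j|Z_j|,\qquad Z_j=M(\tilde P-P_0)\psi_j.$$

The intervals $I_j=\{x:|\theta-\theta_j|\le\pi/n\}$ cover $[0,1]$ and have length at most $\pi/n$. Also, $\psi_j\ge1/5$ on $I_j$. The intervals with $P_0(I_j)\ge1/(2n)$ together carry mass at least $1/2$. By absolute continuity, there are at least $cn$ of them, with $c$ depending on $p_0$.

All but at most 20 indices satisfy $P_0\psi_j\le1/20$, and hence $P_0(\psi_j\le1/10)\ge1/2$. So at least $cn-20$ indices satisfy

$$\sigma_j^2:=\mathbb EZ_j^2\ge\frac M{100}P_0(I_j)\,P_0(\psi_j\le1/10)\ge\frac M{400n}\ge\frac1{400}.$$

For these indices, $\mathbb EZ_j^4\le\sigma_j^2+3\sigma_j^4\le403\sigma_j^4$. Hölder's inequality gives $\mathbb E|Z_j|\ge\sigma_j^3/(\mathbb EZ_j^4)^{1/2}\ge\sigma_j/21$. Summing proves (4). □

**Proof of Theorem 2.**

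*Step 1: a basic inequality.* The explicit form of $\varphi_L$ gives

$$B_L(p,s)\ge(\sqrt p-e^{s/2})^2\qquad\text{if }p\le e^L\text{ or }s\le L-2.\tag{9}$$

For $p\le e^L$, this is the usual pointwise comparison of the Kullback–Leibler and Hellinger integrands. In the remaining case, $B_L(p,s)\ge p$.

Let $p=e^g$ solve (1) for a measure $P$. Let $L\ge L_0:=4+8C_0$, and let $q$ be given by Lemma 2. Denote the integral on the right of (7) by $\rho$. For any $v\in\Pi_N$ with $v\le L$, Equation (2) gives

$$\int B_L(p,v)=\int B_L(p,q)+P(q-v)-\int(e^q-e^v).$$

The first term on the right is at most $C_0\rho$. On $\{g>L/2,\ v\le L/4\}$, the choice $t=L/2$ in (6) gives $B_L(p,v)\ge(L/4-1)p\ge2C_0p$. Therefore

$$\rho\le e^{-L/4}+\int_{\{g>L/2\}}p\le e^{-L/4}+\int_{\{v>L/4\}}p+\frac1{2C_0}\int B_L(p,v).$$

Combining these relations yields

$$\frac12\int B_L(p,v)\le C_0e^{-L/4}+C_0\int_{\{v>L/4\}}p+P(q-v)-\int(e^q-e^v).\tag{10}$$

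*Step 2: choice of $v$.* Fix $L\ge L_0$ and $\xi>0$. Clipping $\log p_0$ to $[-R,L]$ gives a function $s$ with $B_L(p_0,s)\le e^{-R}$. This function is an almost everywhere limit of polynomials with values in $[-R,L]$. By dominated convergence, some polynomial $v\le L$ satisfies $\int B_L(p_0,v)\le\xi$.

Put $\omega(L)=P_0(p_0>e^{L/4}/4)$, which tends to zero as $L\to\infty$. On $\{v>L/4,\ p_0\le e^{L/4}/4\}$, (9) gives $B_L(p_0,v)\ge p_0$. On $\{p_0>e^L\}$, we have $(\sqrt{p_0}-e^{v/2})^2\le p_0$. Using (9) elsewhere, we obtain

$$P_0(v>L/4)\le\xi+\omega(L),\qquad\int(\sqrt{p_0}-e^{v/2})^2\le\xi+\omega(L).\tag{11}$$

*Step 3: the limit.* Let $p_n$ be the ME densities and $q_n$ the clipped polynomials. For large $n$, $v\in\Pi_{N_n}$. Since $P_n\to P_0$ weakly, every fixed moment of $p_n$ converges to that of $p_0$. Hence $p_n\,d\mu\to P_0$ weakly. The set $\{v>L/4\}$ is a finite union of intervals, so $\int_{\{v>L/4\}}p_n\to P_0(v>L/4)$. Also, $P_nv\to P_0v$.

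For $R>0$, integration over the level sets of $q_n$, followed by (6), gives

$$P_nq_n\le P_0\max(q_n,-R)+(L+R)\Delta_n\le\int\varphi_L(p_0)+\int e^{q_n}+e^{-R}+(L+R)\Delta_n.$$

Insert this in (10), and let $n\to\infty$ and then $R\to\infty$. We get

$$\limsup_n\int B_L(p_n,v)\le C\big(e^{-L/4}+\omega(L)+\xi\big).$$

By (9), $(e^{v/2}-\sqrt{p_n})_+^2\le B_L(p_n,v)$. Since $p_n$ and $p_0$ are densities,

$$\|p_n-p_0\|_1=2\int(p_0-p_n)_+\le4\big\|(\sqrt{p_0}-\sqrt{p_n})_+\big\|_2.$$

Together with (11), this gives $\limsup_n\|p_n-p_0\|_1^2\le C(e^{-L/4}+\omega(L)+\xi)$. Let $\xi\to0$ and $L\to\infty$. □

**Proof of Lemma 1.**

Put $J=\int_{\{T<1\}}T^{-2}$. If $J=0$, take $u=1$. If $J>1$, take $u=0$. Assume now that $0<J\le1$.

*Step 1: transfer to the circle.* Write $x=(1-\cos\theta)/2$ and $z=e^{i\theta}$. The probability measure $d\nu=w\,d\theta$ on the circle, with $w=|\sin\theta|/4$, maps to $\mu$. Norms in this proof refer to $\nu$.

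By the Fejér–Riesz theorem, $T=|E(z)|^2$ for a complex polynomial $E$ of degree at most $N$. Let $f=1/E$, so that $J=\int_{\{|f|>1\}}|f|^4d\nu$. Let $V$ be the complex span of $f,zf,\dots,z^Nf$. It suffices to find

$$f=f_1+f_2,\qquad f_1,f_2\in V,\qquad\|f_1\|_\infty\le C,\quad\|f_2\|_4\le CJ^{1/4}.\tag{12}$$

Indeed, $u_0=|Ef_1|^2$ is then a trigonometric polynomial of degree at most $N$, with $0\le u_0\le C^2T$. Where $T\ge1$,

$$|1-u_0|/T=\big||f|^2-|f_1|^2\big|\le(1+C)|f_2|.$$

The even part $u$ of $u_0$ is a member of $\Pi_N$. Since $T$ and $w$ are even, $u$ satisfies (5) by convexity.

*Step 2: duality.* Let $\ell$ be a nonzero linear functional on $V$. Let $\alpha$ and $\beta_0$ be its norms with respect to $\|\cdot\|_4$ and $\|\cdot\|_\infty$. By separation of convex sets in $V$, (12) follows if we always have

$$|\ell(f)|\le C(\beta_0+J^{1/4}\alpha).\tag{13}$$

Since $V$ is finite dimensional, $\|\cdot\|_\infty\le2\|\cdot\|_r$ on $V$ for some finite $r$. The Hahn–Banach theorem therefore gives functions $a,b$ with

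$$\ell(h)=\int ha\,d\nu=-\int hb\,d\nu\quad(h\in V),\qquad\|a\|_{4/3}=\alpha,\quad\beta:=\|b\|_1\le2\beta_0.$$

Both lie in $L^{r'}(\nu)$ for some $r'>1$.

Let $R_+$ and $R_-$ be the Riesz projections onto positive and nonpositive frequencies. Put $Q_\pm h=w^{-1}R_\pm(wh)$. The function $\sigma=(a+b)wf$ has vanishing Fourier coefficients at $0,-1,\dots,-N$. Consequently, $ER_+\sigma$ has only positive frequencies and $ER_-\sigma$ has only negative ones. Their sum is $(a+b)w$, so $R_\pm\sigma=fwQ_\pm(a+b)$. For any bounded analytic function $\Phi_+$ on the disc, with $\Phi_-=\overline{\Phi_+}$, it follows that

$$\int f\,\Phi_\pm\,Q_\pm(a+b)\,d\nu=0.\tag{14}$$

*Step 3: decomposition of $b$.* The weight $w$ belongs to the Muckenhoupt class $A_4$. Hence harmonic conjugation and $R_\pm$ are bounded on $L^4(\nu)$ [20]. The adjoints $Q_\pm$ are bounded on $L^{4/3}(\nu)$.

For $\lambda\ge\beta$, apply the Calderón–Zygmund decomposition for the doubling measure $\nu$ [21]. It gives $b=b_0+b_1$, with $|b_0|\le C\lambda$, $\|b_0\|_1\le\beta$ and $\|b_1\|_1\le2\beta$. Here $b_1$ is supported on disjoint arcs and has $\nu$-mean zero on each. The union $\Omega$ of the tripled arcs satisfies $\nu(\Omega)\le C\beta/\lambda$. Since $wb_1$ has Lebesgue mean zero on each arc, the standard unweighted kernel estimate gives

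$$\int_{\Omega^c}|Q_\pm b_1|\,d\nu=\int_{\Omega^c}|R_\pm(wb_1)|\,d\theta\le C\beta.\tag{15}$$

Applied to an arbitrary function, this decomposition and the $L^{4/3}$ bound show that $Q_\pm$ have weak type $(1,1)$ with respect to $\nu$.

Now fix $\lambda=\beta/J$. Then $\|b_0\|_{4/3}\le C\lambda^{1/4}\beta^{3/4}=C\beta J^{-1/4}$.

*Step 4: an analytic cutoff.* Let $Y=\max_\pm|Q_\pm b_1|$ and $s=\log^+|f|+\log^+(Y/\lambda)$. The weak type bound gives $\nu(Y>\lambda e^t)\le CJe^{-t}$, so $\|s\|_4^4\le CJ$. Take the outer function $\Phi_+=\exp(-s-i\tilde s)$, where $\tilde s$ is the harmonic conjugate of $s$. Then $|\Phi_\pm|=e^{-s}$ and $|1-\Phi_\pm|\le\min\{2,|s+i\tilde s|\}$. Thus

$$\|f(1-\Phi_\pm)\|_4\le CJ^{1/4},\qquad|f\Phi_\pm Q_\pm b_1|\le\min\{\lambda,|Q_\pm b_1|\}.$$

By (14),

$$\int f(a+b_0)\,d\nu=\sum_\pm\Big[\int f(1-\Phi_\pm)Q_\pm(a+b_0)\,d\nu-\int f\Phi_\pm Q_\pm b_1\,d\nu\Big].$$

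The first integral in the bracket has modulus at most $CJ^{1/4}\|a+b_0\|_{4/3}\le C(J^{1/4}\alpha+\beta)$. By (15), the second has modulus at most $\lambda\nu(\Omega)+C\beta\le C\beta$. Finally,

$$\Big|\int fb_0\,d\nu\Big|\le\|b_0\|_1+J^{1/4}\|b_0\|_{4/3}\le C\beta.$$

This proves (13). □

**Proof of Lemma 2.**

Subtracting $L$ from $g$ and $q$ reduces the statement to $L=0$. Put $\rho=\int e^g\min\{1,e^{g/2}\}$ and $\delta=1/(2K)\le1/4$. Let $\gamma>0$ be an absolute constant, to be fixed in Step 2.

*Step 1: construction.* Define

$$\tau_j=\max\{j\delta-g/\gamma,\ 1\},\qquad j\ge0.$$

Choose $n\ge1$ so large that $n\delta-g/\gamma\ge1$ on $[0,1]$, and put $T_n=n\delta-g/\gamma$. Given $T_j$, take $u_j$ from Lemma 1 and put $T_{j-1}=T_j-\delta u_j$. All of these polynomials lie in $\Pi_N$, and

$$0<T_j/2\le T_{j-1}\le T_j.\tag{16}$$

We will take $q=-\gamma T_0$.

*Step 2: propagation of errors.* Define

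$$r_j=\frac{|\max(T_j,1)-\tau_j|}{\tau_j},\qquad e_j=\frac{|1-u_j|}{T_j}\mathbf 1_{\{T_j\ge1\}},\qquad J_j=\int_{\{T_j<1\}}T_j^{-2}.$$

By (5), $e_j\le K$ and $\int e_j^4\le KJ_j$. Note that $\tau_{j-1}=\max(\tau_j-\delta,1)$. Where $T_j\ge1$, we therefore have

$$\tau_{j-1}r_{j-1}\le|T_j-\tau_j|+\delta|1-u_j|\le\tau_j\big(r_j+\delta e_j(1+r_j)\big)\le\tau_j\big(\tfrac32r_j+\delta e_j\big).$$

Where $T_j<1$, (16) gives $\tau_{j-1}r_{j-1}=\tau_{j-1}-1\le\tau_jr_j$. Since $\tau_j\le\frac54\tau_{j-1}$, in both cases

$$r_{j-1}\le2r_j+e_j.$$

Also by (16), $J_{j-1}\le4J_j+4\mu(T_{j-1}<1)$. At a point where $T_{j-1}<1$, either $r_{j-1}\ge1/2$ or $\tau_{j-1}<2$. Put

$$S_j=J_j+\int r_j^4,\qquad m_j=\mu(\tau_j<2)=\mu(g>\gamma\delta j-2\gamma).$$

The preceding estimates give

$$S_n=0,\qquad S_{j-1}\le\Lambda S_j+4m_{j-1},$$

where $\Lambda\ge1$ depends only on $K$, and not on $\gamma$.

Fix $\gamma$ by $e^{\gamma\delta}=2\Lambda$. Multiply the recursion by $e^{\gamma\delta(j-1)}$ and sum over $j$. This yields

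$$\sum_{j=0}^ne^{\gamma\delta j}S_j\le8\sum_{j\ge0}e^{\gamma\delta j}m_j\le C\int_{\{g>-2\gamma\}}e^g\le C\rho.\tag{17}$$

The middle inequality follows by summing a geometric series at each point.

*Step 3: the region $g>-2\gamma$.* Since $\varphi_0\le0$ and $q\le0$, here

$$B_0(e^g,q)\le\gamma T_0e^g+1\le C(T_0+1)e^g.$$

At a given point, let $j$ be the least nonnegative integer with $g\le\gamma\delta j$. Then $j\le n$ and $\tau_j\le2$. By (16),

$$T_0e^g\le T_je^g\le2(1+r_j)e^g\le4e^g+2e^{\gamma\delta j}r_j^4.$$

By (17), this region contributes at most $C\rho$.

*Step 4: the region $g\le-2\gamma$.* Here $\tau_0=|g|/\gamma\ge2$ and

$$B_0(e^g,q)=e^q-e^g-(q-g)e^g.$$

If $r_0>1/8$, we use $|q|\le(1+r_0)|g|$ to get $B_0(e^g,q)\le1+|q|e^g\le2+r_0\le Cr_0^4$.

If $r_0\le1/8$, then $T_0>1$ and $|q-g|=r_0|g|$. Taylor's theorem gives

$$B_0(e^g,q)\le r_0^2g^2e^{7g/8}\le r_0^4+g^4e^{7g/4}\le r_0^4+Ce^{3g/2}.$$

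By (17), this region also contributes at most $C\rho$. □

**Proof of Theorem 3.**

Let $e^v\in\mathcal E_N$, with distribution $P_v$. On the event (3),

$$\sup_{A\in\mathcal A_N}\Big|\sqrt{\tilde P(A)}-\sqrt{P_v(A)}\Big|\le\epsilon:=\min\{1,\ \epsilon_0+H(p_0,e^v)\}.\tag{18}$$

Let $h$ be a bounded function whose sets $\{h>t\}$ and $\{h<t\}$ lie in $\mathcal A_N$, and suppose $h\le L'$ with $L'\ge0$. We claim that

$$\tilde Ph-P_v(e^h-1)\le C\epsilon^2\big(L'+\log(e/\epsilon)\big).\tag{19}$$

The left side equals

$$\int_0^{L'}\big[\tilde P(h>t)-e^tP_v(h>t)\big]dt+\int_0^\infty e^{-t}\big[P_v(h<-t)-e^t\tilde P(h<-t)\big]dt.$$

If $y,y'\in[0,1]$ and $|\sqrt y-\sqrt{y'}|\le\epsilon$, then for $t>0$,

$$y-e^ty'\le\min\Big\{2\epsilon,\ \frac{\epsilon^2}{1-e^{-t}}\Big\}.$$

The second bound follows by maximizing $(\sqrt{y'}+\epsilon)^2-e^ty'$ over $y'$. Use the first bound for $t\le\epsilon$ and the second for $t>\epsilon$. Since $\int_\epsilon^\infty(e^t-1)^{-1}dt\le\log(2/\epsilon)$, (19) follows.

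Now apply (10) with $L=L_0+4\|v\|_\infty+8\log(1/\epsilon)$. The set $\{v>L/4\}$ is empty, and $e^{-L/4}\le\epsilon^2$. The last two terms of (10) are bounded by (19), with $h=q-v$ and $L'=L+\|v\|_\infty$. Since $v\le L-2$, (9) gives

$$H^2(p_N^*,e^v)\le C\epsilon^2\big(\|v\|_\infty+\log(e/\epsilon)\big).$$

The event (3) does not depend on $v$, and $\epsilon\ge\sqrt{N/M}$. The triangle inequality gives (8). □

**Proof of Theorem 4.**

From now on, $0<a\le p_0\le b$ and $g=\log p_N^*$. We use the Markov, Nikolskii and Bernstein inequalities [22]: for $h\in\Pi_N$,

$$\|h'\|_\infty\le2N^2\|h\|_\infty\le CN^4\|h\|_1,\qquad\int\sqrt{x(1-x)}\,|h'|\le CN\|h\|_1.\tag{20}$$

Since $\int g_+\le1$ and $\int p_0\log p_0\ge0$,

$$D(p_0\|p_N^*)\ge a\|g\|_1-2b.\tag{21}$$

Almost surely, all fixed moments converge, so $p_N^*\,d\mu\to P_0$ weakly. By (2), it follows that

$$D(p_N^*\|p_0)=\tilde Pg-\int p_0\log p_0+o(1).\tag{22}$$

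Thus the two assertions in (a) are equivalent. The estimates below hold with high probability.

*Step 1: lower bounds.* Let $k\ge C\log M$ with $C$ large, and take $S$ from Lemma 3. With $\pi_S=\int_Sp_N^*$, the log-sum inequality gives

$$D(p_N^*\|p_0)\ge\pi_S\log\frac{\pi_S}{eP_0(S)}\ge\frac{ck^2}M=\frac{cN^4}{M^3}.$$

This proves the negative statements in (a), after passing to a subsequence if necessary.

Also, $G:=\max_{[0,1]}g\ge\log(\pi_S/\mu(S))\ge ck$. We have $g\ge G-1$ on an interval of length $\min\{1/2,1/\|g'\|_\infty\}$. Since $\int e^g=1$, this forces $\|g'\|_\infty\ge e^{G-1}$. Equations (20) and (21) give the lower bound in (b).

*Step 2: an upper envelope.* Suppose Lemma 4 is applied with some degree at least $N$. Since $\tilde Pg=\int ge^g\ge0$, we have $|g(x_j)|\le MG$ for all $j$. Lemma 4 and Cauchy's estimate show that, within distance $1/M$ of any $x\in[0,1]$,

$$|g'|\le\Lambda_x:=M^C(1+G)e^{U(x)}.$$

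Thus $g\ge g(x)-1$ on an interval of length $1/\Lambda_x$, and $e^{g(x)}\le e\Lambda_x$. At a maximizer of $g$, this gives $G\le CM$. Substituting back,

$$g\le C\log M+U\qquad\text{on }[0,1].\tag{23}$$

By Jackson's theorem, there is $e^v\in\mathcal E_N$ with $\|v-\log p_0\|_\infty\le CN^{-\alpha}$, where $\alpha$ is the Hölder exponent. Put $h=g-v$, so that $\tilde Ph=D(p_N^*\|e^v)\ge0$. For $M^{1/10}\le N\le M^{3/4}$, (18) holds with $M^{-1/2}\le\epsilon\le M^{-2\beta}$, where $\beta>0$ depends only on $\alpha$.

*Step 3: sufficiency in (a).* The maximized likelihood $\tilde Pg$ is nondecreasing in $N$. By (22), we may therefore assume $M^{2/3}\le N=o(M^{3/4})$. Apply (19) to $\min(h,C\log M)$, noting that $P_ve^h=1$. With (23), this gives

$$\tilde Ph\le C\epsilon^2\log M+\tilde PU.$$

Since $\mathbb E\tilde PU\le Ck^2/M\to0$, we conclude that $D(p_N^*\|p_0)\to0$ in probability.

*Step 4: sufficiency in (b).* We have $D(p_0\|p_N^*)=-P_0h+o(1)$. By splitting the sequence, it suffices to treat two ranges.

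First let $N\le M^{1/10}$. Integration by parts, the $M^{-1/2}$ rate for the empirical distribution function, and (20) give

$$-P_0h\le(\tilde P-P_0)h\le O_P(N^4M^{-1/2})\|h\|_1.$$

By (21), $D(p_0\|p_N^*)\le o_P(1)\big(1+D(p_0\|p_N^*)\big)$, which proves the claim.

Now let $M^{1/10}\le N\le c_1\sqrt{M\log M}$, with $c_1\le1$. Apply Lemma 4 with degree $\lfloor c_1\sqrt{M\log M}\rfloor$. By (23), $h\le C\log M$, and (19) gives $D(p_N^*\|e^v)\le C\epsilon^2\log M$. By (18) and Pinsker's inequality,

$$\tilde P|h|\le2\tilde Ph_+\le2P_vh_++C\epsilon\log M\le\|p_N^*-e^v\|_1+C\epsilon\log M\le M^{-\beta}.$$

For sufficiently small $c_1$, Lemma 4 now gives $\|h\|_\infty\le M^{1-\beta/2}$.

Divide $[0,1]$ into equal cells of length $\Delta\asymp M^{-1}\log^2M$. With high probability, each cell $I$ contains an observation $x_j$, and then

$$\int_I|h|\le\Delta|h(x_j)|+\Delta\int_I|h'|.$$

Use this bound for cells at distance at least $\zeta=M^{-1}\log^7M$ from both endpoints, and the supremum bound for the others. By (20),

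$$\|h\|_1\le4\zeta\|h\|_\infty+\Delta M\tilde P|h|+C\Delta N\zeta^{-1/2}\|h\|_1\le o(1)+\frac{C\|h\|_1}{\log M}.$$

Hence $\|h\|_1\to0$, and $D(p_0\|p_N^*)\to0$ in probability. □

**Proof of Lemma 3.**

Put $A=2e^5$, $d=\lceil5bAM/N\rceil$, $s=A/d^2$ and $n=\lceil2bMs\rceil$. Then $s<1$, $n\asymp k$, and $2nd\le N$ for large $M$. With $x=\sin^2\phi$, let

$$r(x)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^2.$$

This polynomial has degree $d-1$. It satisfies $0\le r\le\min\{1,1/(d^2x)\}$ on $[0,1]$, and $r\ge1/2$ on $[0,1/(4d^2)]$.

Let $\mathcal J=\{j:x_j\le s\}$ and $\mathcal I=\{i:x_i\le1/(4d^2)\}$. With high probability, $|\mathcal J|\le n$, $|\mathcal I|\ge ck$, all observations are at least $M^{-3}$ apart, and

$$\Sigma_i:=\sum_{j\in\mathcal J\setminus\{i\}}\log\frac s{|x_i-x_j|}\le4n\qquad\text{for all }i\in\mathcal I.$$

The first three claims follow from binomial concentration and a union bound. For the last, conditionally on $x_i\le s$,

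$$\mathbb Ee^{\Sigma_i/2}\le\Big(1+b\int_0^s\sqrt{s/|x_i-y|}\,dy\Big)^M\le e^{3bMs}\le e^{3n/2}.$$

So the last claim fails with probability at most $Me^{-n/2}$, which tends to zero when $C_1$ is large.

For $i\in\mathcal I$, define

$$\ell_i(x)=\Big(\frac{r(x)}{r(x_i)}\Big)^n\prod_{j\in\mathcal J\setminus\{i\}}\frac{x-x_j}{x_i-x_j}.$$

Its degree is at most $nd-1$. On $[s,1]$,

$$|\ell_i(x)|\le\Big(\frac2{d^2x}\Big)^n\Big(\frac xs\Big)^ne^{4n}=e^{-n}.$$

Put $t=e^{-n/2}$. For $x\in[0,1]$ with $|x-x_i|\le t$, we have $|\ell_i(x)|\le(1+4d^2t)^n(1+M^3t)^n\le2$, again for large $C_1$. Apply (2) to

$$W_i(x)=\ell_i(x)^2\big(1-(x-x_i)^2/t^2\big)\in\Pi_N.$$

This polynomial equals 1 at $x_i$, vanishes at the other observations in $[0,s]$, and is at least $-e^{-n}$ on $[s,1]$. It is nonpositive for $|x-x_i|>t$. Therefore

$$4\int_{\{|x-x_i|\le t\}}p_N^*\ge\int W_ip_N^*=\tilde PW_i\ge\frac1M-e^{-n}\ge\frac1{2M}.$$

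These intervals are disjoint for $i\in\mathcal I$. Their union $S$ has the required properties. □

**Proof of Lemma 4.**

Put $\delta=(AN/M)^2$, where $A$ is a large constant. For $0\le t\le\delta$, let $G_t$ be the Green function of the complement of $[t,1-t]$ with pole at infinity, extended by zero on that interval. Define

$$U=\frac N\delta\int_0^\delta G_t\,dt,\qquad\omega(z)=\delta+\min\{|z|,|1-z|\}.$$

Off the real axis, $|\nabla G_t(z)|=|(z-t)(z-1+t)|^{-1/2}$. Averaging over $t$ gives

$$|\nabla U|\le C_*N/\sqrt\omega,\tag{24}$$

with $C_*$ absolute. The function $U$ is continuous and vanishes on $[\delta,1-\delta]$. Its stated properties follow from (24) when $A\ge C_*$.

Put $n=\lceil2\log k\rceil$. For each $y\in\{0,1/M,\dots,1\}$, choose an interval $W_y\subset[0,1]$ of length

$$l_y=\frac{n\sqrt{\omega(y)}}{16C_*N}$$

that contains every point of $[0,1]$ within $1/M$ of $y$. This is possible for large $M$, and $l_y/\omega(y)\to0$ uniformly in $y$. Divide each $W_y$ into $4n$ equal cells. The probability that some $W_y$ has at least $2n$ empty cells is at most

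$$\sum_y2^{4n}e^{-aMl_y/2}\le2^{4n+1}\sum_{j\ge0}\exp\Big(-\frac{an}{32C_*}\sqrt{A^2+j/k}\Big)\le Cke^{-n}\to0,$$

provided $A$ is large. So, with high probability, each $W_y$ contains $n$ observations separated by at least $l_y/(4n)$.

Let $h\in\Pi_N$, and let $\Gamma=\max_{[0,1]}|h|e^{-U}$ be attained at $x^*\in W_y$. The function $\log|h|-U$ is subharmonic off $[0,1]$ and bounded above at infinity. By the maximum principle, $|h|\le\Gamma e^U$ on $\mathbb C$.

Interpolate $h$ at the $n$ separated observations in $W_y$. By Lagrange's formula, the interpolant at $x^*$ has modulus at most

$$\sum_{i=1}^n\frac{(4n)^{n-1}}{(i-1)!\,(n-i)!}\max_j|h(x_j)|\le(8e)^n\max_j|h(x_j)|.$$

The interpolation error is at most $l_y^n|h^{(n)}(\xi)|/n!$ for some $\xi\in W_y$. By (24), $U\le U(x^*)+n$ on the disc of radius $11l_y$ about $x^*$. Cauchy's estimate on the circle of radius $10l_y$ about $\xi$ therefore bounds the error by $(e/10)^n\Gamma e^{U(x^*)}$.

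Since $|h(x^*)|=\Gamma e^{U(x^*)}$ and $U\ge0$, we conclude that

$$\Gamma\le2(8e)^n\max_j|h(x_j)|\le k^C\max_j|h(x_j)|.\qquad\square$$

## References

1. Jaynes, E.T. Information theory and statistical mechanics. *Phys. Rev.* **1957**, *106*, 620–630.
2. Mead, L.R.; Papanicolaou, N. Maximum entropy in the problem of moments. *J. Math. Phys.* **1984**, *25*, 2404–2417.
3. Wang, S.; Greiner, R.; Wang, S. Consistency and generalization bounds for maximum entropy density estimation. *Entropy* **2013**, *15*, 5439–5463.
4. Barron, A.; Sheu, C. Approximation of density functions by sequences of exponential families. *Ann. Stat.* **1991**, *19*, 1347–1369.
5. Wu, X. Exponential series estimator of multivariate densities. *J. Econom.* **2010**, *156*, 354–366.
6. Toda, A.A. An information-theoretic approach to nonparametric estimation, model selection, and goodness of fit. **2011**, arXiv:1103.4890.
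7. Dudík, M.; Phillips, S.; Schapire, R. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* **2007**, *8*, 1217–1260.
8. Borwein, J.M.; Lewis, A.S. Convergence of best entropy estimates. *SIAM J. Optim.* **1991**, *1*, 191–205.
9. Devroye, L.; Györfi, L. *Nonparametric Density Estimation: The $L_1$ View*; Wiley: New York, NY, USA, 1985.
10. Baraud, Y.; Birgé, L.; Sart, M. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **2017**, *207*, 425–517.
11. Kislyakov, S.V.; Zlotnikov, I.K. Coinvariant subspaces of the shift operator and interpolation. *Anal. Math.* **2018**, *44*, 219–236.
12. Kislyakov, S.V.; Zlotnikov, I.K. Interpolation for intersections of Hardy-type spaces. **2019**, arXiv:1903.09959.
13. Brown, L.D. *Fundamentals of Statistical Exponential Families*; Institute of Mathematical Statistics: Hayward, CA, USA, 1986.
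14. Boucheron, S.; Bousquet, O.; Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **2005**, *9*, 323–375.
15. Bourgain, J. Some consequences of Pisier's approach to interpolation. *Isr. J. Math.* **1992**, *77*, 165–185.
16. Kislyakov, S.V.; Xu, Q. Real interpolation and singular integrals. *St. Petersburg Math. J.* **1997**, *8*, 593–615.
17. Coppersmith, D.; Rivlin, T.J. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **1992**, *23*, 970–983.
18. Rakhmanov, E.A. Bounds for polynomials with a unit discrete norm. *Ann. Math.* **2007**, *165*, 55–88.
19. Xu, Z.; Zhang, X. Stability of least squares approximation under random sampling. **2024**, arXiv:2407.10221.
20. Hunt, R.; Muckenhoupt, B.; Wheeden, R. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Am. Math. Soc.* **1973**, *176*, 227–251.
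21. Stein, E.M. *Harmonic Analysis*; Princeton University Press: Princeton, NJ, USA, 1993.
22. DeVore, R.A.; Lorentz, G.G. *Constructive Approximation*; Springer: Berlin, Germany, 1993.
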